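\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Two-shock models of copulas]{A Glivenko--Cantelli theorem for two-shock models of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A two-shock model writes a random pair as a function of two independent shocks, one acting comonotonically and the other countermonotonically. A sample without ties has exactly one such model, given by a tiling of the square with rectangles of equal area that depends only on the ranks. We prove that for independent observations these models converge almost surely, provided that the singular part of the copula is carried by countably many monotone curves. This covers all absolutely continuous, Marshall, maxmin, and reflected maxmin copulas. The limit is characterized by a nonlinear Cauchy--Riemann system. For an arbitrary copula every limit point is still a model of the copula, but convergence may fail. In dimension three there is a copula that no number of monotone shocks can approximate.
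\end{abstract}

\maketitle

\section{Introduction}

By Sklar's theorem the dependence between two continuous random variables is described by their copula \cite{DuSe,Nels}. A stochastic model for the copula goes one step further and explains the dependence by independent causes.

Shock models are a classical source of such explanations. Marshall and Olkin \cite{MaOl} exposed two components to two individual shocks and a common one, all exponential, and Marshall \cite{Mars} admitted general distributions. The maxmin copulas of Omladi\v{c} and Ru\v{z}i\'{c} \cite{OmRu} and the reflected maxmin (RMM) copulas of Ko\v{s}ir and Omladi\v{c} \cite{KoOm} followed. Genest, Mesfioui and Schulz \cite{GeMeSc} replaced the common shock by a comonotonic or countermonotonic pair. Recently Ko\v{s}ir, Lazi\'{c} and Omladi\v{c} \cite{KoLaOm} obtained the Marshall, RMM, and survival RMM (SMM) copulas from this mechanism, and showed how to construct the shocks when a copula from one of these classes is given. All these classes are determined by two functions of one variable. It is natural to ask whether shocks of the two kinds can be constructed outside these classes, and directly from data.

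We keep the two kinds of shocks and drop the requirement that they act through a maximum or a minimum. Thus we consider
\[
U=f(X,Y),\qquad V=g(X,Y),
\]
where $X$ and $Y$ are independent and uniform. An increase of $X$ moves both $U$ and $V$ upwards, while an increase of $Y$ moves $U$ upwards and $V$ downwards. A copula may have many such \emph{two-shock models}. However, a sample of size $n$ without ties has only one. It assigns to each observation a rectangle of area $1/n$ in the square of shocks, and these rectangles depend only on the ranks.

Our main result, Theorem \ref{thm:main}, finds the limit of these sample models. Assume that the singular part of the copula is carried by countably many monotone curves, and let $c$ be the density of its absolutely continuous part. Then the models of an independent sample converge almost surely. The limit is the only model of the copula whose inverse $(\xi,\eta)$ satisfies
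\begin{equation}\label{eq:CR}
\xi_u\eta_v=-\tfrac12c,\qquad \xi_v\eta_u=\tfrac12c\qquad\text{a.e. on }\{c>0\}.
\end{equation}
We call it the \emph{balanced} model. No regularity or positivity of $c$ is needed, and all the classes above are included. If the copula is absolutely continuous, the rectangle of each observation shrinks to the pair of shocks that produces this observation in the balanced model. For Gaussian copulas, including the product copula, these shocks are the sum and the difference of the normal scores, transformed to uniform variables. Along the way we see that every bivariate copula has a two-shock model. We also show that the assumption on the singular part cannot be omitted from the convergence theorem.

The result may be read as a Glivenko--Cantelli theorem for a notion of bivariate ranks and quantiles. Rosenblatt's transform \cite{Rose} depends on which component is taken first. The ranks based on optimal transport \cite{ChGaHaHe,HaBaCuMa}, for which such a theorem is known, use the Euclidean distance and hence a choice of marginal scales. The construction studied here needs neither choice.

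The finite construction combines known ingredients. Its convex program defines the entropy of a partial order, used by Kahn and Kim \cite{KaKi} and expressed through intervals by Cardinal et al.\ \cite{CaFi}. The duality behind it is the entropy splitting of Csisz\'ar et al.\ \cite{CsKo}. Rectangle packings were encoded by pairs of orders in \cite{MuFu}, and tilings with prescribed areas were constructed in \cite{Fels,WiKoCe}. The closest earlier limit theorem is due to Abrams and Kenyon \cite{AbKe}. They obtained system \eqref{eq:CR} with constant $c$, which they call the fixed-energy Cauchy--Riemann equations, as the scaling limit of equal-area tilings built on the square lattice. They point out that such limits depend strongly on the underlying graph. In our problem the graph is random, and we identify the limit by a local symmetry of the sample. Comparing a sample locally with a uniform one is an idea from the study of monotone subsequences \cite{DeZe,Sjos}.

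Section \ref{sec:prel} collects the preliminaries, and Section \ref{sec:sample} constructs the model of a sample. Section \ref{sec:bal} proves uniqueness and stability of balanced models. The main theorem and two examples are in Section \ref{sec:main}. Section \ref{sec:fail} exhibits a copula for which convergence fails, and Section \ref{sec:three} treats three components.

\section{Preliminaries on copulas and two-shock models}\label{sec:prel}

Write $\II=[0,1]$ and $\Omega=(0,1)^2$, and let $\lambda$ be the Lebesgue measure on $\Omega$. The abbreviation a.e.\ refers to $\lambda$ unless we say otherwise. We identify a copula with its probability measure $\mu$ on $\Omega$, and write $\mu=c\lambda+\mu_s$ with $\mu_s$ singular. For probability measures we put $d(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.

We need two partial orders on the plane:
\[
\begin{split}
(u,v)\le_+(u',v')&\quad\text{if}\quad u\le u'\text{ and }v\le v',\\
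(u,v)\le_-(u',v')&\quad\text{if}\quad u\le u'\text{ and }v\ge v'.
\end{split}
\]
We write $<_+$ and $<_-$ when both inequalities are strict. Call a copula \emph{tame} if $\mu_s$ is carried by countably many sets, each of which is a chain for $\le_+$ or for $\le_-$. The closure of such a chain is again a chain, and is $\lambda$-null. Only countably many horizontal or vertical lines meet it more than once, and these lines are $\mu$-null. So we may always take the chains to be disjoint Borel chains for $<_+$ or $<_-$.

\begin{proposition}
Absolutely continuous, Marshall, maxmin, RMM, and SMM copulas are tame.
\end{proposition}

\begin{proof}
The first case is trivial. Maxmin and SMM copulas are reflections of RMM copulas, and reflections preserve tameness. A Marshall or RMM copula has the form
\[
F_1(u)F_2(v)\,D\bigl(u/F_1(u),\,v/F_2(v)\bigr),
\]
where $D$ is one of the Fr\'echet--Hoeffding bounds $M,W$, and where $F_i(u)$ and $u/F_i(u)$ are distribution functions on $\II$ (cf.\ \cite[Sections 3 and 4]{KoLaOm}). Hence it is the law of $(U,V)=(\max\{X_1,Z_1\},\max\{X_2,Z_2\})$, where $X_1$, $X_2$, and $(Z_1,Z_2)$ are independent and $(Z_1,Z_2)$ takes values in a chain. If $(U,V)\ne(Z_1,Z_2)$, then $(U,V)$ equals one of three pairs with independent components. The corresponding part of $\mu$ is dominated by a product of two measures. Since $U$ and $V$ are uniform, it is dominated by the product of their absolutely continuous parts.
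\end{proof}

A Borel map $T=(f,g):\Omega\to\II^2$ is a \emph{shock map} if
\begin{enumerate}[(T1)]
\item $f$ is nondecreasing in both variables,
\item $g$ is nondecreasing in the first variable and nonincreasing in the second.
\end{enumerate}
Equivalently, each map $x\mapsto T(x,y)$ is nondecreasing for $\le_+$, and each map $y\mapsto T(x,y)$ is nondecreasing for $\le_-$. A shock map is a \emph{two-shock model} of a probability measure, or a \emph{model} for short, if it sends $\lambda$ to that measure. Uniqueness of models is always meant up to null sets. Note that $(x,1-y)$ and $(y,x)$ are two different models of the product copula.

We use two facts from real analysis. A function that is monotone in each variable is differentiable a.e.\ \cite{ChCr}. If a map $S$ into $\RR^2$ is injective on a Borel set $E\subseteq\Omega$ and differentiable at every point of $E$, then
\begin{equation}\label{eq:cv}
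\int_E\varphi(S)\,|\det DS|\,d\lambda=\int_{S(E)}\varphi
\end{equation}
for every bounded Borel function $\varphi\ge0$ \cite[263D]{Frem}.

\begin{lemma}\label{le:helly}
\begin{enumerate}[(a)]
\item Every sequence of shock maps has a subsequence that converges a.e.\ to a shock map.
\item If shock maps $S_n$ converge a.e.\ to a shock map $S$, then they converge at every continuity point of $S$. If $S$ is differentiable at $p_0$, then as $h\to0$,
\[
\limsup_{n\to\infty}\sup_{|p-p_0|\le h}|S_n(p)-S(p_0)-DS(p_0)(p-p_0)|=o(h).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is Helly's argument. Choose a subsequence converging at all rational points. Define the first, respectively second, component of $S(p)$ as the supremum of the limits of that component at the rational points $q<_+p$, respectively $q<_-p$. Then $S$ is a shock map. By monotonicity the subsequence converges to $S$ at its continuity points.

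(b) The points of convergence are dense, so the first claim follows by enclosing a point between two of them in each order. For the second claim choose finitely many points of convergence so that every $p$ with $|p-p_0|\le h$ lies, in each order, between two of them at distance at most $h^2$ from $p$. Then use monotonicity of $S_n$ and differentiability of $S$.
\end{proof}

Define the \emph{quasi-inverse} $T^*=(\xi,\eta)$ of a shock map $T$ by
\[
\begin{split}
\xi(p)&=\sup\{x: T(x,y)<_+p\text{ for some }y\},\\
\eta(p)&=\sup\{y: T(x,y)<_-p\text{ for some }x\},
\end{split}
\]
where $p\in\Omega$ and $\sup\emptyset=0$. Its components are lower semicontinuous, and it is again a shock map. Subscripts $u,v$ denote partial derivatives.

\begin{lemma}\label{le:inv}
Let $T$ be a shock map, $\omega=(x,y)$, and $\omega'=(x',y')$.
\begin{enumerate}[(a)]
\item If $T(\omega)<_+T(\omega')$, then $x<x'$. If $T(\omega)<_-T(\omega')$, then $y<y'$.
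\item If $p\le_+T(\omega)<_+q$, then $\xi(p)\le x\le\xi(q)$. If $p\le_-T(\omega)<_-q$, then $\eta(p)\le y\le\eta(q)$. In particular, $T^*(T(\omega))=\omega$ whenever $T(\omega)$ is a continuity point of $T^*$.
\end{enumerate}
If $T$ is a model of a copula, then also the following hold.
\begin{enumerate}[(a)]
\setcounter{enumi}{2}
\item Let $T(\omega)\neq T(\omega')$. If $T(\omega)\le_+T(\omega')$, then $x\le x'$. If $T(\omega)\le_-T(\omega')$, then $y\le y'$.
\item Each nonempty fibre $T^{-1}(p)$ is a point or a horizontal or vertical segment.
\item $\xi_u|\eta_v|+\xi_v\eta_u=c$ a.e.\ on $\{c>0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $x\ge x'$. Then $f(\omega)\ge f(\omega')$ if $y\ge y'$, and $g(\omega)\ge g(\omega')$ if $y\le y'$. Both exclude $T(\omega)<_+T(\omega')$. The second claim is analogous. Part (b) follows from (a) and the definition of $T^*$.

Now let the margins be uniform. Then neither $f$ nor $g$ is constant on a rectangle of positive area. So $f$ is strictly increasing for $<_+$ and $g$ is strictly increasing for $<_-$.

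(c) Let $T(\omega)\le_+T(\omega')$ and $x>x'$. Strict monotonicity excludes $y\ne y'$, and $y=y'$ gives $T(\omega)=T(\omega')$. The second claim is analogous.

(d) By strict monotonicity any two points of a fibre share a coordinate. So the fibre lies on one horizontal or vertical line, along which $T$ is monotone.

(e) The range of $T$ is an analytic set of full $\mu$-measure. So, after removing a $\lambda$-null set, $\{c>0\}$ is a Borel subset of this range, it is $\mu_s$-null, and $T^*$ is differentiable at its points. For any Borel subset $E$ of it, (b) shows that $T^*$ maps $E$ bijectively onto $T^{-1}(E)$. By \eqref{eq:cv},
\[
\int_E(\xi_u|\eta_v|+\xi_v\eta_u)\,d\lambda=\lambda(T^{-1}(E))=\int_Ec\,d\lambda.\qedhere
\]
\end{proof}

\section{Shock model for a sample}\label{sec:sample}

We say that points $p_1,\dots,p_n$ have \emph{no ties} if no two of them share a coordinate. Any two of them are then comparable for exactly one of $<_+$ and $<_-$. A \emph{packing} of these points is a family of rectangles $I_i\times J_i$ such that
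\begin{enumerate}[(P1)]
\item $\sup I_i\le\inf I_j$ whenever $p_i<_+p_j$,
\item $\sup J_i\le\inf J_j$ whenever $p_i<_-p_j$.
\end{enumerate}
The rectangles of a packing have disjoint interiors. The two conditions do not interact. So, if $I_i\times J_i$ and $I_i'\times J_i'$ are packings of the same points, then so are the \emph{mixed} families $I_i\times J_i'$ and $I_i'\times J_i$. Their areas satisfy
\begin{equation}\label{eq:mix}
|I_i||J_i'|+|I_i'||J_i|\ge2\sqrt{|I_i||J_i|\cdot|I_i'||J_i'|}.
\end{equation}
The existence part of the next proposition is a geometric form of entropy splitting \cite{CsKo,KaKi,CaFi}. We give a direct proof.

\begin{proposition}\label{pr:sample}
If $p_1,\dots,p_n\in\Omega$ have no ties, then $\frac1n\sum_i\delta_{p_i}$ has exactly one model. It takes the value $p_i$ on a rectangle $R_i$ of area $1/n$. These rectangles form a packing, tile the square, and depend only on the ranks of the coordinates of the points.
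\end{proposition}

\begin{proof}
Let $\mathcal A$ be the polytope of all $a\in[0,\infty)^n$ whose sum over every $<_+$-chain is at most $1$. Let $a$ maximize $\sum_i\log a_i$ on $\mathcal A$, and put $b_i=1/(na_i)$. Differentiating along the segment from $a$ to $a'\in\mathcal A$ gives $\sum_ia_i'b_i\le1$. A $<_-$-chain meets a $<_+$-chain at most once, so its indicator vector belongs to $\mathcal A$. Hence the sum of $b$ over every $<_-$-chain is at most $1$.

Let $x_i$ be the largest sum of $a$ over a $<_+$-chain ending in $p_i$, and let $y_i$ be the largest sum of $b$ over a $<_-$-chain ending in $p_i$. The rectangles
\[
R_i=I_i\times J_i=(x_i-a_i,x_i]\times(y_i-b_i,y_i]
\]
form a packing in $(0,1]^2$ of total area $1$. Being half-open, they partition $(0,1]^2$. Put $T=p_i$ on $R_i\cap\Omega$. If a horizontal line meets first $R_i$ and then $R_j$, then $p_i$ and $p_j$ are not comparable for $<_-$ by (P2), so $p_i<_+p_j$ by (P1). Similarly $T$ is nondecreasing for $\le_-$ along vertical lines. Thus $T$ is a model.

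Let $T'$ be any model, and let $I_i'\times J_i'$ be the smallest rectangle containing $T'^{-1}(p_i)$. These rectangles have area at least $1/n$, and they form a packing by Lemma \ref{le:inv}(a). Both mixed packings lie in the unit square. Summing \eqref{eq:mix} over $i$ therefore gives $2$ as an upper bound for the left side and as a lower bound for the right side. It follows that $|I_i'||J_i'|=1/n$ and $|I_i||J_i'|=|I_i'||J_i|$, so $|I_i'|=a_i$ and $|J_i'|=b_i$. Now (P1) gives $\sup I_i'\ge x_i$. In both tilings the average of the centres of the rectangles is the centre of the square, so $\sup I_i'=x_i$ for every $i$. In the same way $\sup J_i'=y_i$, and $T'=T$ a.e.
\end{proof}

\section{Balanced models}\label{sec:bal}

A model $T$ of a copula is \emph{balanced} if $T^*=(\xi,\eta)$ satisfies
\begin{equation}\tag{B}\label{eq:B}
\xi_u|\eta_v|=\xi_v\eta_u
\end{equation}
a.e.\ on $\{c>0\}$. This says that the level curves of the two shocks have opposite slopes. By Lemma \ref{le:inv}(e) it is equivalent to \eqref{eq:CR}. No condition is imposed on the singular part. We now carry the mixing argument over to tame copulas, in a quantitative form that is also needed in Section \ref{sec:fail}.

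\begin{proposition}\label{pr:stab}
Let $T$ and $T'$ be models of a tame copula. Suppose that the set where \eqref{eq:B} fails for $T$ or for $T'$ has $c\lambda$-measure at most $\eps\ge0$. Then there are random points $\omega$ and $\omega'$, each uniform on $\Omega$, such that
\[
T(\omega)=T'(\omega')\ \text{ almost surely}\qquad\text{and}\qquad\EE|\omega-\omega'|\le4\sqrt\eps.
\]
In particular, a tame copula has at most one balanced model.
\end{proposition}

\begin{proof}
Let $P=(U,V)$ have law $\mu$. Using conditional distributions, construct uniform points $(X,Y)$ and $(X',Y')$ on the same probability space with
\[
T(X,Y)=T'(X',Y')=P.
\]
We will show that the mixed pair $(X,Y')$ is nearly uniform. Write $T'^*=(\xi',\eta')$. For $p$ in the ranges of both maps write $T^{-1}(p)=I_p\times J_p$ and $T'^{-1}(p)=I_p'\times J_p'$, using Lemma \ref{le:inv}(d). Let $\Sigma_p$ be the product $I_p\times J_p'$, with the endpoints removed from any factor that is not a single point.

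\emph{Step 1: the mixed areas.} Let $E_1,E_2,\dots$ be disjoint Borel chains for $<_+$ or $<_-$ that carry $\mu_s$. Choose a Borel set $E_0\subseteq\{c>0\}$, disjoint from these chains and contained in both ranges, on which both quasi-inverses are differentiable and satisfy \eqref{eq:CR}. We can do this so that $E=\bigcup_{k\ge0}E_k$ has $\mu(E)\ge1-\eps$. After deleting a $\mu$-null set, we will define a function $r>0$ on $E$ such that
\begin{equation}\label{eq:piece}
\EE\bigl[r(P)\varphi(X,Y');\,P\in E_k\bigr]=\int_{\bigcup_{p\in E_k}\Sigma_p}\varphi\,d\lambda
\end{equation}
for all $k\ge0$ and all bounded Borel functions $\varphi\ge0$.

For $p\in E_0$ the set $\Sigma_p$ is the single point $(\xi(p),\eta'(p))$ by Lemma \ref{le:inv}(b). The map $(\xi,\eta')$ is injective on $E_0$. Indeed, points that share no coordinate are separated by Lemma \ref{le:inv}(a). Points that share a coordinate are separated by $\xi$, since $\xi$ is monotone and $\xi_u,\xi_v>0$ on $E_0$. The absolute Jacobian of this map is
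\[
\xi_u|\eta'_v|+\xi_v\eta'_u=rc,\qquad\text{where}\quad r=\frac12\Bigl(\frac{\xi_u}{\xi_u'}+\frac{\xi_v}{\xi_v'}\Bigr).
\]
So \eqref{eq:piece} for $k=0$ follows from \eqref{eq:cv}.

Let $E_k$ be a $<_+$-chain. By Lemma \ref{le:inv}(a), a vertical line meets at most one fibre of $T$ over $E_k$. By Fubini's theorem the fibres that are not vertical segments of positive length cover a null set. The same holds for $T'$, and we delete the corresponding $\mu$-null sets from $E_k$, together with the points outside the two ranges. Now $I_p=\{x_p\}$, and Fubini's theorem gives two more facts. The injection $p\mapsto x_p$ sends the measure $\mu(dp)/|J_p|$ on $E_k$ to the Lebesgue measure on its image. Given $P=p\in E_k$, the variable $Y'$ is uniform on $J_p'$. With $r(p)=|J_p'|/|J_p|$ the left side of \eqref{eq:piece} is therefore
\[
\int_{E_k}\Bigl(\int_{J_p'}\varphi(x_p,y)\,dy\Bigr)\frac{\mu(dp)}{|J_p|},
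\]
which equals the right side. For a $<_-$-chain we use horizontal lines and $r(p)=|I_p|/|I_p'|$.

\emph{Step 2: the sets $\Sigma_p$, $p\in E$, are disjoint.} Let $p\neq q$. The case $p,q\in E_0$ was treated above. If $p$ and $q$ share no coordinate, apply Lemma \ref{le:inv}(a). In the remaining case they are comparable for both $\le_+$ and $\le_-$, and one of them, say $p$, lies on one of our chains. By Lemma \ref{le:inv}(c), $I_q$ lies weakly on one side of $I_p$, and $J_q'$ lies weakly on one side of $J_p'$. One of $I_p,J_p'$ has positive length and its endpoints were removed. Hence $\Sigma_p\cap\Sigma_q=\emptyset$.

\emph{Step 3: the law of $(X,Y')$.} Put $r=0$ outside $E$. Summing \eqref{eq:piece} over $k$ gives
\begin{equation}\label{eq:dom}
\EE\bigl[r(P)\varphi(X,Y')\bigr]\le\int_\Omega\varphi\,d\lambda.
\end{equation}
In particular $\EE\,r(P)\le1$. Exchanging $T$ and $T'$ gives a function $r'$ with $\EE\,r'(P)\le1$. We have $rr'=1$ on the chains, and $rr'\ge1$ on $E_0$ by the Cauchy--Schwarz inequality. Therefore
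\[
\int_E\frac{(1-r)^2}{r}\,d\mu=\int_E\Bigl(r+\frac1r-2\Bigr)d\mu\le2\eps,
\]
and so $\int(1-r)_+^2\,d\mu\le3\eps$. The measure
\[
A\mapsto\EE\bigl[\min\{r(P),1\};\,(X,Y')\in A\bigr]
\]
is dominated by the law $\nu$ of $(X,Y')$, and by $\lambda$ in view of \eqref{eq:dom}. Consequently
\[
d(\nu,\lambda)\le\int(1-r)_+\,d\mu\le\sqrt{3\eps}.
\]

\emph{Step 4: the coupling.} Given $Y'=y$, the point $P$ lies on the $\le_+$-chain $\{T'(x,y):0<x<1\}$. By Lemma \ref{le:inv}(c) applied to $T$, the triple $(X,U,V)$ is then conditionally comonotonic. Let $\widetilde X$ be the randomized probability transform of $X+U+V$ with respect to its conditional distribution given $Y'$. Then $\widetilde X$ is uniform and independent of $Y'$, and each of $X,U,V$ equals its conditional quantile function evaluated at $\widetilde X$. The conditional quantile functions of $U$ and $V$ are, almost everywhere, the components of $T'(\cdot,y)$. Hence $P=T'(\widetilde X,Y')$, and
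\[
\EE|X-\widetilde X|=\int_0^1\!\!\int_0^1\bigl|\PP[X\le x\mid Y'=y]-x\bigr|\,dx\,dy\le d(\nu,\lambda).
\]
Similarly, $(Y',U,-V)$ is comonotonic given $X$. This gives a uniform variable $\widetilde Y$, independent of $X$, with $P=T(X,\widetilde Y)$ and $\EE|Y'-\widetilde Y|\le d(\nu,\lambda)$. Take $\omega=(X,\widetilde Y)$ and $\omega'=(\widetilde X,Y')$. If $\eps=0$, then $\omega=\omega'$ almost surely, so $T=T'$ a.e.
\end{proof}

\section{Convergence of the sample models}\label{sec:main}

Let $P_1,P_2,\dots$ be independent observations from a copula $\mu$. Almost surely they have no ties. Denote by $T_n$ the model of $P_1,\dots,P_n$ constructed in Proposition \ref{pr:sample}, and by $R_{n,i}$ the rectangle of $P_i$.

In a small rectangle around a typical point of $\{c>0\}$ the sample is almost uniform, so its law hardly changes under reflection in a diagonal. We use this to produce a second packing of almost the same points, and then we mix the two packings.

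For $t=(t_1,t_2,t_3,t_4)\in[0,\infty)^4$ put
\[
L_t(u,v)=(t_1u+t_2v,\ t_3u-t_4v),\qquad\bar t=(t_2,t_1,t_4,t_3).
\]
For $\eps>0$ and $q_1,\dots,q_N\in\II^2$, let $K_{t,\eps}(q_1,\dots,q_N)$ be the largest size of a subfamily without ties that has a packing with the following property: the rectangle of each $q_i$ has area at least $1/N$, and all its points are within distance $\eps$ of $L_t(q_i)$. This function is semialgebraic, hence Borel.

\begin{lemma}\label{le:sym}
If $q_1,q_2,\dots$ are independent with a common law $\rho$ on $\II^2$, then almost surely
\[
\limsup_{N\to\infty}\frac1N\bigl|K_{t,\eps}(q_1,\dots,q_N)-K_{\bar t,\eps}(q_1,\dots,q_N)\bigr|\le2d(\rho,\lambda).
\]
\end{lemma}

\begin{proof}
A packing restricts to any subfamily, so changing one point changes $K_{t,\eps}$ by at most $1$. The map $(u,v)\mapsto(v,u)$ preserves $<_+$ and reverses $<_-$. So a packing $I_i\times J_i$ near $L_t$ corresponds to the packing $I_i\times(-J_i)$ of the reflected points near $L_{\bar t}$. Hence $\EE K_{t,\eps}=\EE K_{\bar t,\eps}$ when $\rho=\lambda$. For general $\rho$, couple each $q_i$ with a uniform point from which it differs with probability $d(\rho,\lambda)$. This gives $|\EE K_{t,\eps}-\EE K_{\bar t,\eps}|\le2Nd(\rho,\lambda)$.

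By McDiarmid's inequality \cite{McDi}, a function $K$ of $N$ independent variables that changes by at most $1$ with each variable satisfies
\[
\PP[|K-\EE K|\ge s]\le2e^{-2s^2/N}.
\]
Take $s=N^{3/4}$ and apply the Borel--Cantelli lemma.
\end{proof}

\begin{theorem}\label{thm:limit}
Let $\mu$ be any copula. Almost surely, every shock map that is the a.e.\ limit of a subsequence of $(T_n)$ is a balanced model of $\mu$. In particular, every copula has a balanced model.
\end{theorem}

\begin{proof}
Let $Q\subset\Omega$ be a rectangle with rational vertices and $\mu(Q)>0$. Map $Q$ onto $\II^2$ by an increasing affine change of each coordinate. The successive observations that fall in $Q$ become an independent sequence with a common law $\rho_Q$. Fix an outcome for which there are no ties, the empirical measures converge weakly to $\mu$, and the following holds for every such $Q$: the relative frequency of $Q$ tends to $\mu(Q)$, and the conclusion of Lemma \ref{le:sym} is true for all rational $t$ and $\eps$. Almost every outcome is of this kind. The rest of the argument is deterministic.

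Let $T_n\to T$ a.e.\ along a subsequence, to which $n$ is restricted from now on. By bounded convergence $T$ is a model of $\mu$. By Lemma \ref{le:helly} we may assume that $T_n^*$ converges a.e.\ to a shock map $S=(\xi,\eta)$. Suppose that $T_n(\omega)\to T(\omega)=p$, where $p$ is a continuity point of $S$ and of $T^*$. Enclose $p$ strictly, in each order, between points at which $T_n^*$ converges to $S$, and apply Lemma \ref{le:inv}(b) to $T_n$. This gives $S(p)=\omega=T^*(p)$. So $S=T^*$ a.e.\ on $\{c>0\}$. By the density theorem their derivatives also agree a.e.\ on this set.

It is therefore enough to prove \eqref{eq:B} for $S$ at a point $p_0$ with the following properties, which hold a.e.\ on $\{c>0\}$. It is a Lebesgue point of $c$, the $\mu_s$-measure of the disc of radius $h$ around it is $o(h^2)$, the map $S$ is differentiable at $p_0$, and
\begin{equation}\label{eq:jac}
\xi_u|\eta_v|+\xi_v\eta_u=c>0.
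\end{equation}
Here and below $c$ and the derivatives are evaluated at $p_0$.

Fix a rational number $\kappa>0$, and let $Q$ be a rational rectangle of width $\kappa h$ and height $h$ that contains $p_0$. As $h\to0$,
\[
\mu(Q)=(1+o(1))\kappa ch^2\qquad\text{and}\qquad d(\rho_Q,\lambda)\to0.
\]
Let $q_1,\dots,q_N$ be the rescaled points of $\{P_1,\dots,P_n\}\cap Q$. By Lemma \ref{le:inv}(b), the coordinates of a point of $R_{n,i}$ lie between the corresponding components of $T_n^*$ at $P_i$ and at $P_i+(h^2,\pm h^2)$. So, by Lemma \ref{le:helly}(b), for all $n$ large enough in terms of $h$, every rectangle $R_{n,i}$ with $P_i\in Q$ is within distance $o(h)$ of $S(p_0)+DS(p_0)(P_i-p_0)$.

Translate these rectangles by a suitable common vector, and dilate them by the factor $\sqrt{n/N}$, which tends to $\mu(Q)^{-1/2}$. We obtain a packing of $q_1,\dots,q_N$ by rectangles of area $1/N$. The rectangle of $q_i$ is within distance $o(1)$ of $L_{t^0}(q_i)$, where
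\[
t^0=(\kappa c)^{-1/2}\,(\kappa\xi_u,\ \xi_v,\ \kappa\eta_u,\ |\eta_v|).
\]

Now fix a rational $\eps\in(0,1)$ and a rational $t\in[0,\infty)^4$ with $|t-t^0|<\eps/4$. Choose $h$ so small that $d(\rho_Q,\lambda)<\eps$ and $K_{t,\eps}(q_1,\dots,q_N)=N$ for all large $n$. By Lemma \ref{le:sym},
\[
K_{\bar t,\eps}(q_1,\dots,q_N)\ge(1-2\eps)N
\]
for all large $n$. Thus at least $(1-2\eps)N$ of the points have both a packing near $L_t$ and a packing near $L_{\bar t}$. The two mixed packings lie in the $2\eps$-neighbourhoods of the images of $\II^2$ under the linear maps
\[
(t_1u+t_2v,\ t_4u-t_3v)\qquad\text{and}\qquad(t_2u+t_1v,\ t_3u-t_4v).
\]
Each image is a parallelogram, possibly degenerate, of area $t_1t_3+t_2t_4$. Summing \eqref{eq:mix} over the points, we get
\[
1-2\eps\le t_1t_3+t_2t_4+O(\eps),
\]
where the implied constant depends only on $t^0$. Letting $\eps\to0$ yields
\[
c\le\kappa\,\xi_u\eta_u+\kappa^{-1}\xi_v|\eta_v|.
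\]
Take the infimum over rational $\kappa>0$ and use \eqref{eq:jac} to obtain
\[
\xi_u|\eta_v|+\xi_v\eta_u\le2\sqrt{\xi_u|\eta_v|\cdot\xi_v\eta_u}.
\]
This forces \eqref{eq:B}. The last statement of the theorem follows from Lemma \ref{le:helly}(a).
\end{proof}

We combine Proposition \ref{pr:stab} and Theorem \ref{thm:limit} into our main result.

\begin{theorem}\label{thm:main}
Let $P_1,P_2,\dots$ be independent observations from a tame copula $\mu$.
\begin{enumerate}[(a)]
\item The copula has exactly one balanced model $T$.
\item Almost surely, $T_n\to T$ at every continuity point of $T$, and hence a.e.\ and in $L^1$.
\item If $\mu$ is absolutely continuous, then the points $(X_i,Y_i)=T^*(P_i)$ are independent and uniform on $\Omega$. Almost surely, for every $i$, we have $P_i=T(X_i,Y_i)$ and
\[
\lim_{n\to\infty}\ \sup_{\omega\in R_{n,i}}|\omega-(X_i,Y_i)|=0.
\]
\end{enumerate}
\end{theorem}

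\begin{proof}
Part (a) follows from Theorem \ref{thm:limit} and Proposition \ref{pr:stab}. By Lemma \ref{le:helly}(a), Theorem \ref{thm:limit}, and (a), almost surely every subsequence of $(T_n)$ has a further subsequence converging a.e.\ to $T$. By Lemma \ref{le:helly}(b) that subsequence converges at every continuity point of $T$. This proves (b).

Let $\mu$ be absolutely continuous. Then $T^*$ is continuous $\mu$-a.e., so $T^*(T(\omega))=\omega$ a.e. This gives the claims on the law of $(X_i,Y_i)$ and on $T(X_i,Y_i)$. Call $q$ good if $q=T(\omega)$, where $\omega=T^*(q)$ is a continuity point of $T$. Almost every point of $\{c>0\}$ is good. Almost surely, each $P_i$ is a density point of $\{c>0\}$ and a continuity point of $T^*=(\xi,\eta)$. So there are good points $q'<_+P_i<_+q''$ arbitrarily close to $P_i$. By (b), for large $n$,
\[
T_n(T^*(q'))<_+P_i<_+T_n(T^*(q'')).
\]
Lemma \ref{le:inv}(a) now confines the first coordinate of $R_{n,i}$ to $[\xi(q'),\xi(q'')]$, and this interval shrinks to $X_i$ as $q',q''\to P_i$. The order $<_-$ handles the second coordinate.
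\end{proof}

The rectangles depend only on the ranks. Replacing the values $P_i$ of $T_n$ by the normalized ranks changes $T_n$ by a quantity that tends to zero uniformly, almost surely, by the classical Glivenko--Cantelli theorem. So Theorem \ref{thm:main} also applies to data with unknown continuous margins.

\begin{corollary}
A singular tame copula has exactly one model. Moreover, the copulas that have exactly one model form a dense $G_\delta$ set in the uniform metric, and statements (a) and (b) of Theorem \ref{thm:main} hold for all of them.
\end{corollary}

\begin{proof}
If $c=0$, every model is balanced, which gives the first claim. By Lemma \ref{le:helly}(a), the copulas with two models at $L^1$-distance at least $1/k$ form a closed set. This set contains no shuffle of $M$, and the shuffles are dense \cite[Section 3.2]{Nels}. Finally, the proof of (a) and (b) used tameness only to obtain uniqueness.
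\end{proof}

\begin{remark}
Let $(f,g)$ be the balanced model of a tame copula, and let $F_U,F_V$ be any margins. Then $(F_U^{-1}\circ f,\,F_V^{-1}\circ g)$ serves as a bivariate quantile function: it turns two independent uniform variables into a pair with this copula and these margins. For $(U,V)$ distributed according to the copula, the balanced models of $(V,U)$ and of $(U,1-V)$ are
\[
\bigl(g(x,1-y),\,f(x,1-y)\bigr)\qquad\text{and}\qquad\bigl(f(y,x),\,1-g(y,x)\bigr).
\]
Indeed, these formulas hold for samples by uniqueness in Proposition \ref{pr:sample}, and they pass to the limit. In particular, the reflection that turns maxmin copulas into RMM copulas exchanges the two shocks.
\end{remark}

\begin{example}[Gaussian copulas]\label{ex:gauss}
Let $\Phi$ be the standard normal distribution function and $0<\alpha<\pi/2$. The sample models of the Gaussian copula with correlation $\cos2\alpha$ converge almost surely to
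\[
\begin{split}
f_\alpha(x,y)&=\Phi\bigl(\Phi^{-1}(x)\cos\alpha+\Phi^{-1}(y)\sin\alpha\bigr),\\
g_\alpha(x,y)&=\Phi\bigl(\Phi^{-1}(x)\cos\alpha-\Phi^{-1}(y)\sin\alpha\bigr).
\end{split}
\]
The case $\alpha=\pi/4$ gives the limit shape of the tiling of a uniformly random permutation.
\end{example}

\begin{proof}
This map is a model of the copula, and its inverse is
\[
\xi=\Phi\Bigl(\frac{\Phi^{-1}(u)+\Phi^{-1}(v)}{2\cos\alpha}\Bigr),\qquad
\eta=\Phi\Bigl(\frac{\Phi^{-1}(u)-\Phi^{-1}(v)}{2\sin\alpha}\Bigr).
\]
Hence $\xi_u/\xi_v=\eta_u/|\eta_v|$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{example}
Let $m(x,y)=\max\{x,y\}$ if $x+y\ge1$, and $m(x,y)=\min\{x,y\}$ otherwise. Let $F(s)=\frac12+2(s-\frac12)|s-\frac12|$. The only model of the copula $\frac12(M+W)$ is
\[
T(x,y)=\bigl(F(m(x,y)),\,F(m(x,1-y))\bigr).
\]
\end{example}

\begin{proof}
The function $m$ is nondecreasing and selects the argument farther from $\frac12$. On the half of the square where this argument is $x$, we have $T=(F(x),F(x))$, and $F(x)$ is conditionally uniform. On the other half we have $T=(F(y),1-F(y))$, and $F(y)$ is conditionally uniform. The copula is singular and tame, so it has no other model.
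\end{proof}

\section{A copula whose sample models do not converge}\label{sec:fail}

We now show that tameness cannot be omitted from Theorem \ref{thm:main}. We construct a second component whose level curves have one direction at some scales and another direction at other scales. The idea is related to foliations that are not absolutely continuous \cite{Miln}.

\begin{theorem}
There is a copula for which, almost surely, $(T_n)$ does not converge in $L^1$. This copula has more than one balanced model.
\end{theorem}

\begin{proof}
Let $A$ and $B$ be independent standard normal variables. For $\alpha\in\{\pi/4,\pi/3\}$ put $\ell_\alpha(a,b)=a\cos2\alpha+b\sin2\alpha$ and
\[
Z_\alpha^+=A\cos\alpha+B\sin\alpha,\qquad Z_\alpha^-=A\sin\alpha-B\cos\alpha.
\]
The variables $Z_\alpha^+$ and $Z_\alpha^-$ are independent and standard normal. For $\alpha,\beta\in\{\pi/4,\pi/3\}$ we have $0<2\beta-\alpha<\pi/2$ and
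\begin{equation}\label{eq:rot}
\begin{split}
A&=Z_\alpha^+\cos\alpha+Z_\alpha^-\sin\alpha,\\
\ell_\beta(A,B)&=Z_\alpha^+\cos(2\beta-\alpha)-Z_\alpha^-\sin(2\beta-\alpha).
\end{split}
\end{equation}

Let $\Psi$ be the set of smooth functions $\psi:\RR^2\to\RR$ with $\inf\partial_b\psi>0$ whose gradient is everywhere a nonnegative combination of $\nabla\ell_{\pi/4}$ and $\nabla\ell_{\pi/3}$. It contains both functions $\ell_\alpha$. We measure differences of functions by $\|\psi\|=\sup_z|\psi(z)|/(1+|z|)$. For $\psi\in\Psi$ the map $(a,b)\mapsto(a,\psi(a,b))$ is a diffeomorphism of $\RR^2$, so the copula $\mu_\psi$ of $(A,\psi(A,B))$ is absolutely continuous. By \eqref{eq:rot}, for either value of $\alpha$ the shocks $\Phi(Z_\alpha^+),\Phi(Z_\alpha^-)$ define a model $T_{\psi,\alpha}$ of $\mu_\psi$. Its first component is the function $f_\alpha$ of Example \ref{ex:gauss}, whatever $\psi$ is. Denote by $f^\psi$ the first component of the balanced model of $\mu_\psi$.

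We claim that for every $\psi\in\Psi$ and either $\alpha$ there is $\widetilde\psi\in\Psi$ for which both $\|\widetilde\psi-\psi\|$ and $\|f^{\widetilde\psi}-f_\alpha\|_{L^1}$ are as small as we wish. Given $\eps>0$, choose a smooth nondecreasing staircase function $\sigma$ with $|\sigma(s)-s|\le\eps$, such that with probability at least $1-\eps$ it is constant in a neighbourhood of $\psi(A,B)$. This is possible because $\psi(A,B)$ has no atoms. Put
\[
\widetilde\psi=\sigma\circ\psi+\eps\ell_\alpha.
\]
Then $\widetilde\psi\in\Psi$ and $\|\widetilde\psi-\psi\|\le2\eps$. On an open set of probability at least $1-\eps$, the function $\ell_\alpha$ is locally an increasing affine function of $\widetilde\psi$. By \eqref{eq:rot}, the variables $Z_\alpha^\pm$ are positive multiples of $A\pm\ell_\alpha(A,B)$. On this set they are therefore locally multiples of the sum and the difference of a function of $u$ and a function of $v$. So $T_{\widetilde\psi,\alpha}$ satisfies \eqref{eq:B} outside a set of $\mu_{\widetilde\psi}$-measure at most $\eps$. Proposition \ref{pr:stab} gives uniform points $\omega,\omega'$ with $f_\alpha(\omega)=f^{\widetilde\psi}(\omega')$ and $\EE|\omega-\omega'|\le4\sqrt\eps$. Hence
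\[
\|f^{\widetilde\psi}-f_\alpha\|_{L^1}=\EE|f_\alpha(\omega)-f_\alpha(\omega')|.
\]
This tends to $0$ with $\eps$, since $f_\alpha$ is bounded and continuous. The claim follows.

Let $D_i=(A_i,B_i)$ be independent copies of $(A,B)$, and let $\alpha_k$ alternate between $\pi/4$ and $\pi/3$. Using the claim and Theorem \ref{thm:main}(b), choose successively $\psi_k\in\Psi$, an integer $n_k>k$, and $\delta_k>0$, for $k\ge1$, with two properties. First,
\[
\|\psi_{k+1}-\psi_k\|\le2^{-k}\min\{\delta_1,\dots,\delta_k\}.
\]
Second, with probability at least $1-2^{-k}$ both of the following hold:
\begin{enumerate}[(i)]
\item for the sample $(A_i,\psi_k(D_i))$, $i\le n_k$, transformed to uniform margins, the first component of the sample model is within $1/k$ of $f_{\alpha_k}$ in $L^1$;
\item $|\psi_k(D_i)-\psi_k(D_j)|>\delta_k(2+|D_i|+|D_j|)$ for all $i<j\le n_k$.
\end{enumerate}
The functions $\psi_k$ converge to a continuous function $\psi$ with $\|\psi-\psi_k\|\le\delta_k$. When (ii) holds, the numbers $\psi(D_i)$, $i\le n_k$, are distinct and have the same ranks as the numbers $\psi_k(D_i)$. In particular $\PP[\psi(D_1)=\psi(D_2)]=0$, so $(A,\psi(A,B))$ has continuous margins. Consider its copula and the sample obtained from the $D_i$. The first component of $T_n$ is determined by the ranks and by the values $\Phi(A_i)$. By the Borel--Cantelli lemma, almost surely the first component of $T_{n_k}$ is within $1/k$ of $f_{\alpha_k}$ for all large $k$. Since $f_{\pi/4}\ne f_{\pi/3}$, the sequence does not converge. Lemma \ref{le:helly}(a) and Theorem \ref{thm:limit} give balanced models with these two first components.
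\end{proof}

\section{Shock models with three components}\label{sec:three}

Finally we show that even the existence of models is special to the bivariate case. Consider the cubes
\[
\begin{split}
B_1&=(0,\tfrac13)\times(\tfrac13,\tfrac23)\times(\tfrac23,1),\\
B_2&=(\tfrac13,\tfrac23)\times(\tfrac23,1)\times(0,\tfrac13),\\
B_3&=(\tfrac23,1)\times(0,\tfrac13)\times(\tfrac13,\tfrac23),
\end{split}
\]
and let $B$ be their union. The uniform distribution on $B$ is an absolutely continuous trivariate copula.

\begin{theorem}
Let $\mathbf U=T(X_1,\dots,X_m)\in\RR^3$, where $X_1,\dots,X_m$ are independent random variables and $T$ is a Borel map. Suppose that each component of $T$ is, in each variable, either everywhere nondecreasing or everywhere nonincreasing. Put $q_j=\PP[\mathbf U\in B_j]$ and $q_0=\PP[\mathbf U\notin B]$. Then
\[
q_1q_2q_3\le135\,q_0.
\]
Hence the uniform distribution on $B$ is not a weak limit of laws of this form, even if $m$ tends to infinity.
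\end{theorem}

\begin{proof}
Consider the sign vectors
\[
s_0=(+,+,+),\quad s_1=(+,-,+),\quad s_2=(-,+,+),\quad s_3=(+,+,-),
\]
and let $\le_j$ be the order on $\RR^3$ given by the orthant $s_j$. Points of two different cubes $B_k$ and $B_l$ are comparable for $\le_j$ only if $\{j,k,l\}=\{1,2,3\}$. Every sign vector is one of the $\pm s_j$. So, after changing the signs of some shocks, we can divide them into groups $0,1,2,3$ so that $T$ is nondecreasing for $\le_j$ in the shocks of group $j$.

Suppose that $j=0$ or $j=k$, and condition on the groups other than $j$. The upper sets generated by $B_k$ and by $B\setminus B_k$ for $\le_j$ intersect only outside $B$. Increasing events in independent variables are positively correlated \cite{Harr,EsPrWa}. So the conditional probabilities satisfy
\begin{equation}\label{eq:harris}
\PP[\mathbf U\in B_k]\,\PP[\mathbf U\in B\setminus B_k]\le\PP[\mathbf U\notin B].
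\end{equation}

Take three independent copies of each group and evaluate $T$ at all $81$ combinations $(i_0,i_1,i_2,i_3)\in\{1,2,3\}^4$. For each $j$ there are $81$ pairs of combinations that differ only in $i_j$. By \eqref{eq:harris}, such a pair falls into two different cubes with probability at most $3q_0$ if $j=0$. If $j\ge1$, it has one value in $B_j$ and the other in $B\setminus B_j$ with probability at most $2q_0$. Thus, outside an event of probability at most $81(1+3+3\cdot2)q_0=810q_0$, all values lie in $B$ and the indicator $\chi_j$ of $B_j$ depends neither on $i_0$ nor on $i_j$. Then
\[
\chi_1(i_2,i_3)+\chi_2(i_1,i_3)+\chi_3(i_1,i_2)=1.
\]
If $\chi_2(i_1,i_3)=1$ for some indices, then $\chi_3(i_1,\cdot)=0$, so $\chi_1$ depends on $i_3$ only. If $\chi_3$ takes the value $1$, then similarly $\chi_1$ depends on $i_2$ only. If both happen, then $\chi_1$ is constant, and hence zero. So the three cubes are not all visited.

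On the other hand, the three combinations $(i,i,i,i)$ give independent copies of $\mathbf U$, and they visit all three cubes with probability $6q_1q_2q_3$. Therefore $6q_1q_2q_3\le810q_0$. Weak convergence to the uniform distribution on $B$ would give $q_1,q_2,q_3\to\frac13$ and $q_0\to0$, which contradicts this inequality.
\end{proof}

\end{document}
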